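# Global Solution of the Dynamic Programming Equations: Invertibility and a Second Order Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the work of solving a discrete-time regulator problem depends on the smoothness of its data. The dynamics is a controllable linear system with $n$ states and one input. The running cost is $C^r$ with $r\ge3$, has bounded derivatives of orders $2$ to $r$, and dominates a positive definite quadratic form. It need not be convex. Work means the worst case number of steps that a deterministic algorithm takes to find the optimal cost at one state to within $\varepsilon$.

When the Hamiltonian dynamics is uniformly invertible, the work is $\varepsilon^{-n/r}$ up to logarithmic factors. Without invertibility, we give an algorithm for $r\ge 6$ whose work is $\varepsilon^{-n/2}$ up to logarithmic factors. Under the Strong Exponential Time Hypothesis (SETH), the exponent $n/2$ cannot be lowered for any finite $r$. With no hypothesis, for every $r$ and $\delta>0$ there is a single $C^r$ problem whose optimal cost requires $\varepsilon^{-n/2+\delta}$ polynomial patches of bounded complexity.

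Both lower bounds hold, with $n-2$ in place of $n$, for nonlinear dynamics with additive control and a convex quadratic cost. Under SETH we also obtain the lower exponent $(n-1)/2$ for finite horizon Hamilton Jacobi Bellman equations with $C^r$ coefficients and a bounded control.

## 1. Introduction

The optimal cost of a regulator problem solves the Dynamic Programming Equations (DPE) in discrete time and the Hamilton Jacobi Bellman (HJB) PDE in continuous time. Grid methods for either equation are very expensive when the state dimension $n$ is large. Higher order methods are meant to reduce this expense. A $C^r$ function of $n$ variables is described to accuracy $\varepsilon$ by about $\varepsilon^{-n/r}$ numbers, and one hopes that a problem with $C^r$ data can be solved with comparable work.

Near the equilibrium the hope is justified. Al'brekht [Al61] and Lukes [Lu69] constructed the local power series solution of the HJB PDE. Navasca [Na02] did the same for the DPE. She distinguished the case in which the Hamiltonian dynamics can be solved forward in time from the *bidirectional* case in which it cannot, and obtained a smooth local solution in both. She also proposed to enlarge the domain of a local solution with a quilt of polynomial patches. Such patchy methods were developed in [NK07] for the HJB PDE and in [AK14] for the DPE. Their high order comes from Taylor expansion of the optimal cost, which in general is not differentiable far from the equilibrium. The question remains whether any method keeps a high order globally.

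We show that for the DPE the answer depends on the distinction made in [Na02]. We consider controllable single-input linear dynamics and coercive, possibly nonconvex, $C^r$ costs. If the Hamiltonian dynamics is uniformly invertible, the exponent of the work is exactly $n/r$ (Theorem 3.1). In general, for every finite $r\ge6$, it is at most $n/2$ (Theorem 4.1), and it equals $n/2$ if SETH holds (Theorem 4.2). Thus the best algorithm for the whole class behaves like a second order grid method. For quilts the same barrier holds unconditionally (Theorem 4.3).

The closest earlier lower bound is due to Gaubert, McEneaney and Qu [GMQ11]. They proved that max-plus methods using quadratics with a fixed Hessian need on the order of $\varepsilon^{-n/2}$ basis functions. That bound concerns one basis, and it applies even to smooth optimal costs that other bases approximate well. Ours concern all deterministic algorithms, and patches of any degree.

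The bounds of Chow and Tsitsiklis [CT89] for Lipschitz data count evaluations of the data, as do the recent studies of discounted problems [X26a, X26b]. Such counting cannot detect our barrier, because about $\varepsilon^{-(n+1)/r}$ evaluations determine the answer. Instead we encode a discrete problem in a continuous one, an idea used in control theory by Papadimitriou and Tsitsiklis [PT86]. The discrete input is the Subset Sum lower bound of Abboud, Bringmann, Hermelin and Shabtay [ABHS22].

As for algorithms, direct search on a grid takes about $\varepsilon^{-(n+1)/2}$ steps. Known ways to remove the search over the control use convex duality and a separable cost [KM20], or a monotone (Monge) cost matrix [AKMSW87]. Our Lemma 4.4 uses only smoothness. Its tools, monotone search and geometric queries, are classical, and both appear in [MPST10] for a different dynamic program. The treatment of a minimum function by Taylor expansion in the minimized variables, which we use in Section 3, is found in the work of Yomdin [Yo05].

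Section 2 formulates the problem. Section 3 treats forward Hamiltonian dynamics and Section 4 treats bidirectional dynamics. Section 5 gives a related lower bound for the HJB PDE.

## 2. The Dynamic Programming Equations in Discrete Time

### 2.1 The Optimal Control Problem

A linear change of state and a linear feedback bring any controllable single-input linear system to the form

$$x^+=(x_1,\dots,x_{n-1},u),\qquad x=(x_0,\dots,x_{n-1}).$$

We write the running cost as $l(z)$, where $z=(z_0,\dots,z_n)=(x,u)$. A trajectory from $x$ is a scalar sequence $y$ with $(y_0,\dots,y_{n-1})=x$, and the control at time $j$ is $y_{j+n}$. Put

$$Y_j=(y_j,\dots,y_{j+n}),\qquad J(y)=\sum_{j\ge0}l(Y_j),\qquad \pi(x)=\min_y J(y).$$

The optimal cost satisfies the optimality principle $\pi(x)=\min_u\{l(x,u)+\pi(x^+)\}$.

**Definition 2.1.** Let $r\ge3$ and $C\ge2$. The class $\mathcal L(r,C)$ consists of the pairs $(l,x)$ with $l\in C^r(\mathbb R^{n+1})$, $|x|\le C$, and

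$$l(0)=0,\qquad l(z)\ge |z|^2/C,\qquad |D^\alpha l|\le C\quad(2\le|\alpha|\le r).$$

The subclass $\mathcal L_F(r,C)$ consists of the pairs that also satisfy

$$|\partial_0\partial_n l(z)|\ge 1/C\quad\text{for all }z. \tag{2.1}$$

To interpret (2.1), let $(A,B)$ be the matrices of the dynamics and let $\frac12x'Qx+x'Su+\frac12Ru^2$ be the quadratic part of $l$. In [Na02] the Hamiltonian dynamics is solved forward when $A-BR^{-1}S'$ is invertible. Here this is a companion matrix with determinant $\pm\partial_0\partial_nl(0)/R$. So (2.1), a twist condition, is the global and uniform version of that hypothesis.

### 2.2 The Work of an Algorithm

An algorithm is a deterministic random access machine whose words have $O(\log(C/\varepsilon))$ binary digits. In one step it may ask an oracle for $x$, or for a derivative $D^\alpha l(z)$ with $|\alpha|\le r$, to that many digits. It must return $\pi(x)$ to within $\varepsilon$.

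The symbol $\widetilde O$ hides a power of $\log(C/\varepsilon)$. All tolerances below are at least a fixed power of $\varepsilon/C$, so rounding errors can be included in them. Unless we say otherwise, $c$ denotes positive constants that depend only on $n$ and $r$.

**Definition 2.2.** The exponent $\gamma(n,r)$ is the infimum of the $\gamma\ge0$ such that, for every $C$, some algorithm solves all problems in $\mathcal L(r,C)$ in $O(\varepsilon^{-\gamma})$ steps. The implied constant may depend on $C$ in any way. The exponent $\gamma_F(n,r)$ is defined likewise from $\mathcal L_F(r,C)$.

### 2.3 Preliminaries

We use three classical facts.

- **(F1)** The minimum over a box of a polynomial of fixed degree in a fixed number of variables can be found in time polynomial in the number of digits of the input and output [Re92].
- **(F2)** A set of $N$ points in $\mathbb R^3$ can be stored in $O(N\log N)$ operations so that a point minimizing any given linear function is then found in $O(\log N)$ operations [PH77, DK90].
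- **(F3)** A subset of $\mathbb R^n$ defined by polynomial inequalities $q_i\ge0$, whose degrees sum to $d$, has at most $(2+d)^n$ connected components [Mi64].

**Lemma 2.3.** *There is $C_1$ with $1\le C_1\le C^c$ such that the following holds for every cost in Definition 2.1 and every $x\in\mathbb R^n$. An optimal sequence exists, and every optimal sequence $y$ satisfies*

$$|y_j|\le C_1|x|e^{-j/C_1}, \tag{2.2}$$

$$E_j(y):=\sum_{i=0}^n\partial_il(Y_{j-i})=0\qquad(j\ge n). \tag{2.3}$$

*If $\tilde y\in\ell^2$ has the same initial state, then*

$$J(\tilde y)\le\pi(x)+C_1\|\tilde y-y\|_2^2. \tag{2.4}$$

**Proof.** Since $l$ has its minimum at $0$, we have $l(z)\le cC|z|^2$. The zero control then gives $\pi(x)\le cC|x|^2$. Since $J(y)\ge\|y\|_2^2/C$, a minimizing sequence has a subsequence that converges in each coordinate. Its limit is optimal by Fatou's lemma.

At each state $x$ of an optimal trajectory,
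$$\pi(x^+)\le\pi(x)-|x|^2/C\le\big(1-1/(cC^2)\big)\pi(x).$$
Together with $|x|^2\le C\pi(x)$, this gives (2.2).

The function $J$ is $C^r$ on $\ell^2$. Its derivatives of orders $2$ to $r$ are bounded by $cC$, by Hölder's inequality, and the last is continuous because $D^rl$ is uniformly continuous on bounded sets. At an optimum the derivative in the variables $y_j$, $j\ge n$, vanishes. This is (2.3), and Taylor's formula gives (2.4). ∎

## 3. The DPE with Forward Hamiltonian Dynamics

In this section constants may also depend on $C$.

### 3.1 The Main Result

**Theorem 3.1.** *Let $r\ge3$. For each $C$, the problems in $\mathcal L_F(r,C)$ can be solved in $\widetilde O(\varepsilon^{-n/r})$ steps. If $C$ is large enough, every algorithm needs $\Omega(\varepsilon^{-n/r})$ oracle calls in the worst case. Hence $\gamma_F(n,r)=n/r$.*

### 3.2 The Local Solution

We need a uniform version of the local solution of [Na02]. In our setting it has a short proof, which does not use (2.1).

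**Lemma 3.2.** *There is $\rho>0$, depending only on $n$ and $C$, such that $\pi$ is $C^r$ on $[-\rho,\rho]^n$, with derivatives bounded in terms of $n,r,C$. On this cube $\pi$ can be evaluated to within $\varepsilon$ in $\widetilde O(1)$ steps.*

**Proof.** We have $D^2l(0)\ge(2/C)I$, so $D^2l\ge I/C$ on some cube $[-\rho_1,\rho_1]^{n+1}$. Thus $J$ is uniformly convex on the sequences with entries in $[-\rho_1,\rho_1]$. By (2.2), we can choose $\rho$ so that all optimal sequences from $[-2\rho,2\rho]^n$ have entries of size at most $\rho_1/2$.

The optimal sequence $y(x)$ is therefore the unique critical point in that convex set. By the implicit function theorem in $\ell^2$, it is $C^{r-1}$ in $x$. The bounds are uniform because the inverse Hessian has norm at most $C$. Since $\nabla\pi(x)=\partial_xJ(y(x))$, the function $\pi$ is $C^r$.

By (2.2) and (2.4), setting all but the first $O(\log(1/\varepsilon))$ entries to zero changes the minimum by at most $\varepsilon/2$. What remains is a uniformly convex problem on a box with bounded condition number. Projected gradient descent solves it in $O(\log(1/\varepsilon))$ iterations. ∎

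### 3.3 Proof of the Main Result (Theorem 3.1)

*Upper bound.* By (2.2) there is $H\ge n$, depending only on $n$ and $C$, such that optimal sequences satisfy $|y_j|\le\rho/4$ for $j\ge H$. Thus $\pi(x)$ is the minimum of

$$J_H(y_n,\dots,y_{H+n-1})=\sum_{j<H}l(Y_j)+\pi(y_H,\dots,y_{H+n-1}).$$

Let $\eta$ be a small constant times $\varepsilon^{1/r}$, and round the unknowns of an optimal sequence to $\eta\mathbb Z$. The rounded sequence $\tilde y$ has bounded entries, its last $n$ entries have size at most $\rho/2$, and

$$|E_j(\tilde y)|\le C_2\eta\qquad(n\le j<H)$$

for a constant $C_2$.

We list the grid sequences with these properties. There are $O(\eta^{-n})$ choices for $\tilde y_n,\dots,\tilde y_{2n-1}$. The last variable that occurs in $E_j$ is $y_{j+n}$, and
$$\partial E_j/\partial y_{j+n}=\partial_0\partial_nl(Y_j).$$
By (2.1), the earlier entries confine $\tilde y_{j+n}$ to $O(1)$ consecutive grid points, which we locate by bisection. In $\widetilde O(\eta^{-n})$ steps we obtain $O(\eta^{-n})$ boxes of side $\eta$, one of which contains an optimal point.

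By Lemma 3.2, on each box $J_H$ has bounded derivatives up to order $r$ and can be evaluated in $\widetilde O(1)$ steps. Interpolate it at $r$ equally spaced nodes in each variable. This reproduces polynomials of degree less than $r$, so the error is $O(\eta^r)$. Minimize each interpolant by (F1). Since $J_H\ge\pi(x)$ everywhere, the least result is $\pi(x)+O(\eta^r)$.

*Lower bound.* Take
$$l_0(z)=|z|^2+z_0z_n+V(z_0),$$
where $V\ge0$ is smooth and supported in $(1,2)$. Up to a term that depends only on $x$, the cost $J$ splits into $n$ independent chains $v_p=y_{pn+i}$, $0\le i<n$. Each chain has the cost

$$v_0v_1+\sum_{p\ge1}\big((n+1)v_p^2+v_pv_{p+1}+V(v_p)\big).$$

When $V=0$, the minimum of the last sum for given $v_1$ is $Pv_1^2$ with $P>0$. It is attained at $v_p=(-\mu)^{p-1}v_1$, where $\mu+\mu^{-1}=2(n+1)$ and $0<\mu<\frac12$. With $V$ present the minimum is at least $Pv_1^2+V(v_1)$, and equality holds for $v_1\in[1,2]$.

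Let $V$ be $P$ times the convolution of $\max(0,\frac14-|v-\frac32|)$ with a smooth cutoff that has values in $[0,1]$, is supported in $(-\frac18,\frac18)$ and equals $1$ near $0$. Then $Pv^2+V(v)$ is convex, and it is affine on an interval $I\subset(1,2)$. Call its slope there $s$. From $x=(-s,\dots,-s)$, every choice of $(y_n,\dots,y_{2n-1})\in I^n$ extends to an optimal sequence.

Choose $\Omega(\eta^{-n})$ disjoint cubes of side $\eta=(3\varepsilon)^{1/r}$ in $I^n$. Subtract from $l_0$ a bump of height $\eta^r$ in the variables $(z_0,\dots,z_{n-1})$, supported in one of the cubes. For small $\varepsilon$ the problem stays in $\mathcal L_F(r,C)$ with $C$ fixed, and $\pi(x)$ drops by at least $3\varepsilon$. A correct algorithm, run on $l_0$, must therefore call the oracle over every cube. ∎

## 4. The DPE with Bidirectional Dynamics

We now drop (2.1). The Euler equations (2.3) may then have many solutions for $y_{j+n}$ at each step.

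### 4.1 The Main Results

**Theorem 4.1.** *For $r\ge6$, the problems in $\mathcal L(r,C)$ can be solved in $C^c\,\widetilde O(\varepsilon^{-n/2})$ steps.*

SETH [IP01] is the hypothesis that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 4.2.** *Assume SETH. Let $r\ge3$ and $0\le\gamma<n/2$.*

1. *There is a $C$ such that no algorithm solves all problems in $\mathcal L(r,C)$ in $O(\varepsilon^{-\gamma})$ steps. Hence $\gamma(n,r)=n/2$ for every $r\ge6$.*
2. *There are constants $M_2,M_3,\dots$, depending only on $n$ and $r$, with the following property. No algorithm with $C^{O(1)}\varepsilon^{-\gamma}$ steps solves, for all $C$, the problems in $\mathcal L(r,C)$ whose cost is $C^\infty$ and satisfies $|D^\alpha l|\le CM_{|\alpha|}$ for every $|\alpha|\ge2$.*

A *quilt* on a cube $X$ is a finite family of patches $(S_i,p_i)$. Each $p_i$ is a polynomial, each $S_i$ is defined by polynomial inequalities $q_{ij}\ge0$, and the sets $S_i$ cover $X$. As in [Na02], the lower value is taken where patches overlap:
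$$\hat\pi(x)=\min\{p_i(x):x\in S_i\}.$$
The *size* of the quilt is $\sum_i(1+d_i)^n$, where $d_i=\deg p_i+\sum_j\deg q_{ij}$. When the $d_i$ are bounded, the size is comparable to the number of patches. For a single polynomial it is comparable to the number of coefficients.

**Theorem 4.3.** *For every $r\ge3$ and $\delta>0$ there are a cost as in Definition 2.1 and a cube $X$ with the following property. For all small $\varepsilon$, every quilt with $|\hat\pi-\pi|\le\varepsilon$ on $X$ has size at least $\varepsilon^{-n/2+\delta}$.*

The exponent $n/2$ is sharp here as well. The function $\pi(x)-cC|x|^2$ is an infimum of concave functions, so by [Du74] a minimum of $O(\varepsilon^{-n/2})$ quadratics approximates $\pi$ to within $\varepsilon$ on $X$.

### 4.2 One Step of the Recursion in Nearly Linear Time

**Lemma 4.4.** *Let $h=8^{-m}$ with $m\ge1$, and let $G=h\mathbb Z\cap[0,1]$. Suppose that the partial derivatives of $g\in C^6([0,1]^2)$ of order at most $6$ are bounded by $1$. Let $\psi:G\to\mathbb R$ be any table, and put*
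$$M(s,u)=g(s,u)+\psi(u).$$
*In $\widetilde O(1/h)$ steps one can find, for every $s\in G$, a point $u(s)\in G$ with*
$$M(s,u(s))\le\min_{u\in G}M(s,u)+O(h^2\log(1/h)).$$

**Proof.** Put $t=h^{2/3}$ and $w=\partial_s\partial_ug$. On an interval of length at most $t$, in either variable, $g$ is within $h^2$ of its quadratic Taylor polynomial. All intervals and squares below are closed.

*Step 1: a single minimization.* For each dyadic interval of length between $h$ and $t$, store by (F2) the points $(u,u^2,\psi(u))$, where $u$ runs over its grid points. This takes $\widetilde O(1/h)$ steps.

An interval $U$ with endpoints in $G$ is a point or a union of $O(|U|/t+\log(1/h))$ such intervals. Given $s\in[0,1]$, replace $g(s,\cdot)$ on each of them by a quadratic and make one query. This minimizes $M(s,\cdot)$ over $G\cap U$, with error $O(h^2)$, in $\widetilde O(1+|U|/t)$ steps.

*Step 2: squares on which $w$ nearly has one sign.* For a dyadic square $Q$ of side $a$, put $\theta=h^2/a^2$. We compute numbers $m^-$ and $m^+$ within $\theta$ of $\min_Qw$ and $\max_Qw$. To do so, cut $Q$ into $O(1+a^3/h)$ squares of side at most $c\theta^{1/4}$ and apply (F1) to the cubic Taylor polynomials of $w$.

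Call $Q$ *terminal* if $m^-\ge-2\theta$ or $m^+\le2\theta$. Otherwise *split* it into four. Begin with $[0,1]^2$.

On a split square $w$ changes sign, and $\tau:=\max_Q|w|>\theta$. Since $\tau\le1$, a split square has $a>h$. So the process stops, and all its squares have side at least $h$. We claim that

$$\sum_{Q\text{ split}}\Big(\frac{a\sqrt\tau}{h}+\frac at\Big)=\widetilde O(1/h). \tag{4.1}$$

Every term exceeds $1$, so (4.1) also bounds the number of squares. At most $a^{-2}$ squares have side $a$. Hence, given (4.1), this step takes $\widetilde O(1/h)$ operations.

*Step 3: proof of (4.1).* Group the split squares by their side $a$ and by the power of two $\sigma\le1$ with $\sigma/2<\tau\le\sigma$. There are $O(\log^2(1/h))$ groups. Put $b=\max(a,\sigma^{1/4})$. We show that a group has $O(1/(ab))$ members.

Choose a dyadic length $b'\le1$, comparable to $\sigma^{1/4}$, so that on each dyadic square of side $b'$ the function $w$ is within $\sigma/8$ of a cubic $p$. If $a\ge b'$, the trivial count $a^{-2}$ is enough.

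If $a<b'$, fix one square of side $b'$. On any member of the group inside it, $|p|$ takes a value at most $\sigma/8$ and a value above $3\sigma/8$. So the member meets the curve $p^2=\lambda^2$ for every $\lambda\in(\sigma/8,3\sigma/8)$. There are $O(b'/a)$ lines of the grid of mesh $a$ that meet the fixed square. Choose $\lambda$ so that the curve contains none of them. The curve then meets each of these lines at most six times, and it has $O(1)$ components by (F3). It therefore meets $O(b'/a)$ of the squares of side $a$. Summing over the $b'^{-2}$ large squares gives the count.

The group contributes
$$O\Big(\frac{\sqrt\sigma}{bh}+\frac1{bt}\Big)$$
to (4.1). We have $\sqrt\sigma\le b$. Also $b^6\ge a^2\sigma>h^2$, so $bt\ge h$. The contribution is $O(1/h)$, and (4.1) follows.

*Step 4: search in a terminal square.* Let $Q=S_0\times U_0$ be terminal. We treat the case $m^-\ge-2\theta$, in which $w\ge-3\theta$ on $Q$. The other case follows by reversing $u$. Put $\hat\tau=\max(|m^-|,|m^+|)+\theta$. Then
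$$\max\big(\theta,\max_Q|w|\big)\le\hat\tau\le3.$$
If $Q$ has a parent, then $\hat\tau$ is at most $9$ times the parent's $\tau$.

We process rectangles $S\times U$, beginning with $Q$. Let $s^*$ be the midpoint of $S$, and find by Step 1 a near minimizer $u^*$ of $M(s^*,\cdot)$ on $G\cap U$. If $\hat\tau|S||U|\le h^2$, record the pair $(S,u^*)$. Otherwise continue with the two rectangles

$$(\text{left half of }S)\times(U\cap[u^*,1]),\qquad(\text{right half of }S)\times(U\cap[0,u^*]).$$

The accuracy follows from the identity

$$M(s,u)-M(s,u^*)=M(s^*,u)-M(s^*,u^*)+\int_{s^*}^s\!\int_{u^*}^u w .$$

A discarded point has $(s-s^*)(u-u^*)\ge0$, so the integral is at least $-3\theta a^2=-3h^2$. Since $u^*$ is kept, each division raises the minimum in any row by $O(h^2)$. When a pair is recorded, the integral has size at most $h^2$ on the whole rectangle. The depth is $O(\log(1/h))$. Thus for each record $(S,u^*)$ and each $s\in S$, the point $u^*$ minimizes $M(s,\cdot)$ over $G\cap U_0$ to within $O(h^2\log(1/h))$.

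At depth $d$ the lengths of the intervals $U$ sum to at most $a$. The number of rectangles divided at that depth is therefore at most
$$\min\big(2^d,\ 2^{-d}\hat\tau a^2/h^2\big).$$
Summing over $d$ gives $O(a\sqrt{\hat\tau}/h)$ rectangles. By Step 1, the work for $Q$ is $\widetilde O(a\sqrt{\hat\tau}/h+a/t)$. By (4.1), the work for all terminal squares is $\widetilde O(1/h)$.

*Step 5: comparison of the records.* The recorded intervals of a terminal square tile $S_0$. Cut those longer than $t$ into dyadic pieces of length $t$. This adds at most $a/t$ records for the square, so there are $\widetilde O(1/h)$ records in all.

For each record $(S,u^*)$, form the quadratic Taylor polynomial of $M(\cdot,u^*)$ on $S$. Store together, by (F2), the coefficient vectors of the records that have the same $S$. Each $s\in G$ lies in $O(\log(1/h))$ distinct recorded intervals. Query each of them with $(1,s,s^2)$ and keep the best answer.

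An exact minimizer in row $s$ lies in some terminal square, and that square supplies a record with error $O(h^2\log(1/h))$. The quadratic approximations add $O(h^2)$. ∎

### 4.3 Proof of Theorem 4.1

Let $\rho$ be a power of two between $CC_1$ and $2CC_1$. Put $G'=-\rho+2\rho G$, which contains $0$, and $H=n+\lceil C_1\log(\rho/h)\rceil$. Round the entries $y_n,\dots,y_{H-1}$ of an optimal sequence to $G'$ and replace the later entries by $0$. By (2.2) and (2.4), the cost rises by at most $C^ch^2\log(C/h)$.

On $(G')^n$, let $V_H$ be the cost of the zero control. For $j=H-1,\dots,n$ define

$$V_j(x)=\min_{u\in G'}\{l(x,u)+V_{j+1}(x_1,\dots,x_{n-1},u)\}.$$

Then the minimum of
$$\sum_{j<n}l(Y_j)+V_n(y_n,\dots,y_{2n-1})$$
over $(y_n,\dots,y_{2n-1})\in(G')^n$ lies between $\pi(x)$ and $\pi(x)+C^ch^2\log(C/h)$. This last minimization takes $O(h^{-n})$ steps.

To compute $V_j$, fix $(x_1,\dots,x_{n-1})$. After rescaling $x_0$ and $u$ to $[0,1]$ and dividing the costs by $C^c$, we are in the setting of Lemma 4.4. One table therefore takes $\widetilde O(h^{-n})$ steps. The errors of successive tables add, so the total error is at most $C^ch^2\log^2(C/h)$. Choose the largest $h=8^{-m}$ for which this is at most $\varepsilon$. ∎

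### 4.4 A Running Cost That Adds Vectors

For the lower bounds we construct a cost whose optimal trajectories choose one vector from each of $k$ lists and add the chosen vectors. The first lemma lets a time invariant cost imitate a finite sequence of different costs.

All cutoffs below are $C^\infty$ with values in $[0,1]$. We build them from $e^{-1/t}$, so their derivatives of any fixed order are computable in time polynomial in the number of digits.

Fix $k\ge1$ and $L=(k+1)n$. Define a reference sequence by $\bar y_j=10(j+1)$ for $j<L$ and $\bar y_j=0$ for $j\ge L$. Put
$$\bar Y_j=(\bar y_j,\dots,\bar y_{j+n}),\qquad \zeta_j=y_j-\bar y_j,\qquad q(z)=|z|^2+z_n^2.$$
Let $\chi$ equal $1$ on $[-2,2]^{n+1}$ and be supported in $(-3,3)^{n+1}$. For $j<L$ let $\chi_j(z)=\chi(z-\bar Y_j)$. The supports of $\chi,\chi_0,\dots,\chi_{L-1}$ have disjoint projections on the first coordinate.

Choose an integer $\Lambda_0\le ck^2$ with $\Lambda_0\ge q+1$ on these supports, and put $\Lambda=L(\Lambda_0+1)$. Given $C^r$ functions $P_0,\dots,P_{L-1}:\mathbb R^{n+1}\to[0,1]$, define

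$$W=\Lambda+\sum_{j<L}\chi_j\,\big(\Lambda_0+P_j(\cdot-\bar Y_j)-q-\Lambda\big),\qquad l=q+(1-\chi)^2W. \tag{4.2}$$

Then $W\ge1$, $l(0)=0$ and $l\ge|z|^2$. If the $P_j$ have $C^r$ norms at most $c$, then $l$ satisfies Definition 2.1 with $C=ck^3$.

**Lemma 4.5.** *Every sequence with $|\zeta_0|\le2$ satisfies*
$$J(y)\ge L\Lambda_0+\sum_{j<L}P_j(\zeta_j,\dots,\zeta_{j+n}).$$
*Equality holds if $|\zeta_j|\le2$ for $j<L$ and $\zeta_j=0$ for $j\ge L$.*

**Proof.** On the support of $\chi_j$,
$$l=\chi_j(\Lambda_0+P_j)+(1-\chi_j)(q+\Lambda)\ge\Lambda_0+P_j,$$
with equality where $\chi_j=1$. This proves the case of equality. It also proves the inequality when $Y_j\in\operatorname{supp}\chi_j$ for all $j<L$.

Otherwise take the first $j$ for which this fails. Then $|\zeta_j|<3$, by hypothesis if $j=0$, and because $Y_{j-1}\in\operatorname{supp}\chi_{j-1}$ if $j>0$. So $Y_j$ lies in none of the supports. Hence $l(Y_j)\ge L(\Lambda_0+1)$, which is at least the right side. ∎

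We now choose the $P_j$. Let $K\ge2$ be an integer and $\eta=K^{-2}$. For $1\le p\le k$, let there be given a list of vectors
$$a_p(s)\in[0,1/(4k)]^n,\qquad K\le s<2K.$$
Let $\mathcal A$ be the set of all sums $a_1(s_1)+\dots+a_k(s_k)$.

Let the cutoff $\beta$ equal $1$ on $[-\frac14,\frac14]$ and be supported in $(-\frac12,\frac12)$. Let the cutoff $b$ equal $1$ on $[\frac12,2]$ and be supported in $(\frac14,4)$. For $K\le s<2K$ put
$$e_s(v)=v/\eta-s,\qquad\beta_s(v)=\beta(e_s(v)).$$
We say that $v$ lies in *cell* $s$, with *offset* $e_s(v)$, if $|e_s(v)|<\frac12$. The cell will record a choice from a list, and the offset will record a partial sum. Note that $b(Kv)=1$ in every cell.

For $j=(p-1)n+i$, with $1\le p\le k$ and $0\le i<n$, define

$$P_j(v)=\eta^{r+1}\Big[b(Kv_0)-\sum_{s,s'}\beta_s(v_0)\,\beta_{s'}(v_{n-1})\,\beta_{s'}(v_n)\Big(1-\tfrac14\big(e_{s'}(v_n)-e_s(v_0)+a_p(s')_i\big)^2\Big)\Big],$$

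where the factor $\beta_{s'}(v_{n-1})$ is omitted if $i=0$. For $kn\le j<L$ define

$$P_j(v)=\eta^{r+1}\Big[b(Kv_0)-\sum_s\beta_s(v_0)\big(1-\tfrac14e_s(v_0)^2\big)\Big].$$

At any point at most one term of each sum is nonzero, and that term lies in $[0,1]$. Hence

$$0\le P_j\le\eta^{r+1}b(Kv_0),\qquad|D^\alpha P_j|\le c_\alpha\,\eta^{r+1-|\alpha|}, \tag{4.3}$$

where $c_\alpha$ is independent of $K$, $k$ and the lists.

**Lemma 4.6.** *For $e\in[-\frac14,\frac14]^n$, let $x(e)$ be the state with components $\bar y_i+\eta(K+e_i)$. If $e\in\mathcal A$, then $\pi(x(e))=L\Lambda_0$. In all cases*

$$\pi(x(e))\ge L\Lambda_0+\frac{\eta^{r+1}\operatorname{dist}_\infty(e,\mathcal A)^2}{4(k+1)^2}.$$

**Proof.** Suppose $e=\sum_pa_p(s_p)$. For $1\le p\le k$ take
$$\zeta_{pn+i}=\eta\Big(s_p+\sum_{p'>p}a_{p'}(s_{p'})_i\Big),$$
and take $\zeta_j=0$ for $j\ge L$. All offsets lie in $[0,\frac14]$, so every $P_j$ vanishes. Lemma 4.5 gives the first claim.

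For the second claim, put $\mu=\operatorname{dist}_\infty(e,\mathcal A)/(2(k+1))<1$, and assume $\mu>0$. By Lemma 4.5 it is enough to show that no sequence from $x(e)$ has $P_j<\eta^{r+1}\mu^2$ for all $j<L$. Suppose that one does.

The entries $\zeta_0,\dots,\zeta_{n-1}$ lie in cell $K$. Whenever $\zeta_j$ lies in a cell, a term of the sum in $P_j$ exceeds $1-\mu^2$. For $j=(p-1)n+i<kn$, this forces $\zeta_{j+n}$ into a cell, and into the cell of $\zeta_{j+n-1}$ if $i\ge1$. By induction, for each $p\le k$ the entries $\zeta_{pn},\dots,\zeta_{pn+n-1}$ lie in a common cell $s_p$.

Let $e^p$ be the vector of their offsets, so that $e^0=e$. The same terms give
$$|e^p-e^{p-1}+a_p(s_p)|_\infty<2\mu\quad(1\le p\le k),\qquad|e^k|_\infty<2\mu .$$
Adding, we get $|e-\sum_pa_p(s_p)|_\infty<2(k+1)\mu$. This contradicts the choice of $\mu$. ∎

The lists contain $kK$ vectors, but $\mathcal A$ can have $K^k$ points. Smoothness costs only the factor $\eta^{r+1}=K^{-2(r+1)}$, whose exponent does not grow with $k$. Both lower bounds come from this difference.

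### 4.5 Proof of Theorem 4.2

Subset Sum asks whether some of $N$ given integers in $[0,T]$ add up to $T$. We use the following theorem of [ABHS22].

> Assume SETH. For every $\delta>0$ there is $\delta'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\delta}2^{\delta'N})$.

Divide the integers into $k$ groups of at most $\lceil N/k\rceil$ members, and put $K=2^{\lceil N/k\rceil}$. List the subset sums of each group. Replace those above $T$ by $0$, and pad each list with zeros to length $K$.

Let $D=\lceil(T+1)^{1/n}\rceil$. Replace each listed number by its vector of $n$ digits in base $D$, divided by $4kD$. These are the lists $a_p$. The instance has a solution exactly when $v/(4kD)\in\mathcal A$ for some vector $v$ with

$$v\in\{0,\dots,k(D-1)\}^n,\qquad\sum_{i<n} v_iD^i=T. \tag{4.4}$$

The earlier components of $v$ determine $v_i$ modulo $D$. So there are at most $k^n$ such vectors, and they are easy to list.

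If $e=v/(4kD)$ is not in $\mathcal A$, its distance from $\mathcal A$ is at least $1/(4kD)$. By Lemma 4.6, membership is decided by computing $\pi(x(e))$ to within

$$\varepsilon=\frac{K^{-2(r+1)}}{200\,k^2(k+1)^2D^2}.$$

By (4.3), these problems lie in $\mathcal L(r,C)$ with $C=ck^3$. An oracle call needs at most one entry of the lists, so it can be answered in time polynomial in $\log(C/\varepsilon)$.

For part 1, suppose that every $C$ admits an algorithm with $O(\varepsilon^{-\gamma})$ steps. For each fixed $k$ we can then solve Subset Sum in time

$$T^{2\gamma/n}\;2^{(2(r+1)\gamma+1)N/k}\;(N+\log T)^{O(1)}.$$

Choose $\delta>0$ with $2\gamma/n<1-\delta$, take the corresponding $\delta'$, and choose $k>(2(r+1)\gamma+1)/\delta'$. This contradicts the quoted theorem. Together with Theorem 4.1, it gives $\gamma(n,r)=n/2$ for $r\ge6$.

For part 2, take $k=N$, so that $K=2$ and $\eta=\frac14$. By (4.2) and (4.3), the cost is $C^\infty$ and $|D^\alpha l|\le CM_{|\alpha|}$ for $|\alpha|\ge2$, where $C=cN^3$ and the $M_j$ are independent of the instance. An algorithm as in part 2 would solve Subset Sum in time $T^{2\gamma/n}(N+\log T)^{O(1)}$, which is again a contradiction. ∎

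**Remark.** In part 1 the constant $C$ must grow with $r$ when $\gamma>0$. Indeed, the horizon $H$ of Section 3.3 depends only on $n$ and $C$, and searching all boxes there takes $\widetilde O(\varepsilon^{-H/r})$ steps without (2.1). Part 2 shows that, under SETH, any such gain over the exponent $n/2$ is paid for by a constant that is not polynomial in $C$.

### 4.6 Proof of Theorem 4.3

Let $k=nk'$. For $K=16^m$, $m\ge1$, use one list for each coordinate direction and each $d=1,\dots,k'$. The list consists of the vectors in that direction of lengths
$$\frac{\nu K^{-d}}{4k},\qquad \nu=0,\dots,K-1.$$
Then $\mathcal A$ is a cubic array of $K^{nk'}$ points with spacing $\Delta=K^{-k'}/(4k)$.

Let $P_j^{(m)}$ be the resulting functions, and use $P_j=\sum_mP_j^{(m)}$ in (4.2). By (4.3) the series converges in $C^r$. Its terms are supported in the disjoint slabs $1/(4K)<v_0<4/K$, so $0\le P_j\le1$.

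For this single cost, Lemma 4.6 holds for every $m$. The terms with other indices are nonnegative, and they vanish along the sequences used to prove equality. All the states $x(e)$ lie in $X=\prod_{i<n}[\bar y_i,\bar y_i+1]$.

Given a small $\varepsilon$, take the largest $K=16^m$ with
$$\varepsilon\le\frac{\eta^{r+1}\Delta^2}{200(k+1)^2}.$$
Then $K$ is comparable to $\varepsilon^{-1/(2(k'+r+1))}$. In the variable $e$, surround each point of $\mathcal A$ by the cube of radius $\Delta/4$. At its center $\pi=L\Lambda_0$, and on its boundary $\pi>L\Lambda_0+3\varepsilon$.

If $|\hat\pi-\pi|\le\varepsilon$ on $X$, the set $\{x\in X:\hat\pi(x)\le L\Lambda_0+\varepsilon\}$ contains all the centers and misses all the boundaries. So it has at least $K^{nk'}$ components. On the other hand, it is the union of the sets
$$X\cap S_i\cap\{p_i\le L\Lambda_0+\varepsilon\},$$
so by (F3) it has at most $c\sum_i(1+d_i)^n$ components. The size of the quilt is therefore at least a constant times
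$$\varepsilon^{-\frac n2\cdot\frac{k'}{k'+r+1}}.$$
Taking $k'$ large proves the theorem. ∎

### 4.7 Convex Quadratic Costs

The regulator problem of [Na02] has a convex cost and nonlinear dynamics. Two additional states put our examples in that form.

**Corollary 4.7.** *Let $d\ge3$ and $r\ge3$. Consider the problems*
$$x^+=F(x)+Bu,\qquad l=|x|^2+u^2,\qquad x\in\mathbb R^d,\ u\in\mathbb R,$$
*where $B$ is a coordinate vector, $F(0)=0$, $DF(0)$ is nilpotent, and the initial state and the derivatives of $F$ of orders $1$ to $r$ are bounded by $C$. The oracle now evaluates $F$ and its derivatives. For this class, the lower bounds of Theorem 4.2(1), under SETH, and of Theorem 4.3 hold with $(d-2)/2$ in place of $n/2$.*

**Proof.** Let $n=d-2$ and put $\Gamma=(1-\chi)\sqrt W$, with $W$ as in (4.2). Since $W\ge1$, the $C^r$ norm of $\Gamma$ is bounded in terms of $n,r,k$. Also $\Gamma=0$ near the origin. For $(\xi,\omega)\in\mathbb R^{n+1}\times\mathbb R$ take
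$$\xi^+=(\xi_1,\dots,\xi_n,u),\qquad\omega^+=\Gamma(\xi).$$
The linear part is nilpotent. Let $y$ be the sequence that starts at $(\xi_1,\dots,\xi_n)$ and uses the same controls. Then $\xi$ equals $Y_j$ at time $j+1$, and $\omega$ equals $\Gamma(Y_j)$ at time $j+2$. The cost in (4.2) is $q+\Gamma^2$, so the new optimal cost is
$$|\xi|^2+\omega^2+\Gamma(\xi)^2+\pi(\xi_1,\dots,\xi_n).$$
At $\xi=(0,x)$ and $\omega=0$, with $x$ any of the states used above, this equals $|x|^2+\Lambda+\pi(x)$. Restrict the algorithm or the quilt to this slice and subtract $|x|^2+\Lambda$. ∎

## 5. The Hamilton Jacobi Bellman PDE with a Bounded Control

In continuous time a bound on the control also allows extremals to branch. Let $n\ge2$ and $(y,e)\in\mathbb R\times\mathbb R^{n-1}$. Consider the problem of minimizing
$$\int_0^1q(t,y)\,dt+|e(1)|^2$$
subject to
$$\dot y=u,\qquad|u|\le1,\qquad\dot e=f(t,y).$$
Its optimal cost $\pi(t,y,e)$ is the viscosity solution of
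$$\pi_t-|\pi_y|+f\cdot\nabla_e\pi+q=0,\qquad\pi(1,y,e)=|e|^2.$$

**Theorem 5.1.** *Assume SETH. Let $r$ be finite and $0\le\gamma<(n-1)/2$. No algorithm computes $\pi(0,0,e)$ to within $\varepsilon$ in $O(\varepsilon^{-\gamma})$ steps for all $|e|_\infty\le1$ and all $f,q$ of $C^r$ norm at most $1$.*

**Proof.** Take an instance of Subset Sum. Let $D=\lceil(T+1)^{1/(n-1)}\rceil$, and let $d_1,\dots,d_N\in\mathbb Z^{n-1}$ be the digit vectors of its integers in base $D$. Put $\eta=1/(20N)$ and $t_p=(20p-10)\eta$. Let $\varphi$ be a smooth step, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define

$$f=\frac\sigma D\,\varphi\Big(\frac y\eta\Big)\sum_{p=1}^N\varphi'\Big(\frac{t-t_p}\eta\Big)d_p,\qquad q=\sigma\,\beta\Big(\frac y{8\eta}\Big)\sum_{p=1}^N\beta\Big(\frac{t-t_p}{8\eta}\Big).$$

With $\sigma=c\eta^r$ and $c$ small, both functions have $C^r$ norm at most $1$.

The control can hold $y$ at either $4\eta$ or $-4\eta$ on each interval $|t-t_p|\le4\eta$, independently for each $p$. So for every $S\subset\{1,\dots,N\}$ it achieves

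$$e(1)=e+\frac{\sigma\eta}D\sum_{p\in S}d_p \tag{5.1}$$

with zero running cost.

Conversely, consider any trajectory. If $|y(t)|\le\eta$ at some time with $|t-t_p|\le\eta$, then $q=\sigma$ for a time $2\eta$, and the cost is at least $2\sigma\eta$. If this never happens, then $\varphi(y/\eta)$ is constantly $0$ or constantly $1$ on each interval $|t-t_p|\le\eta$, and (5.1) holds for some $S$.

Take $e=-\sigma\eta v/D$, where $v$ runs over the vectors (4.4), with $N$ and $n-1$ in place of $k$ and $n$. There are at most $N^{n-1}$ of them. If $v$ is a subset sum of the $d_p$, then $\pi(0,0,e)=0$. Otherwise $\pi(0,0,e)\ge(\sigma\eta/D)^2$. The supposed algorithm would thus solve Subset Sum in time $T^{2\gamma/(n-1)}(N+\log T)^{O(1)}$, contrary to [ABHS22]. ∎

This theorem does not cover unconstrained problems whose Hamiltonian is uniformly convex in $u$. We also do not claim matching upper bounds for Theorem 5.1, for Corollary 4.7, or for systems with several inputs.
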